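\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\sA}{\mathscr A}
\newcommand{\sG}{\mathscr G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\xx}{\boldsymbol x}
\newcommand{\yy}{\boldsymbol y}
\newcommand{\zz}{\boldsymbol z}
\newcommand{\uu}{\boldsymbol u}
\newcommand{\nnu}{\boldsymbol\nu}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wstar}{\rightharpoonup^*}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
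\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Gamma-convergence of finite agent controls with\\
dominated running cost: a short proof by sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fornasier, Lisini, Orrieri and Savar\'e
that identifies a mean-field optimal control problem as the $\Gamma$-limit of
deterministic finite agent problems. As in their work, the interaction is only
continuous with linear growth, the control cost is convex, superlinear and
doubling, and the initial measure has a corresponding finite moment. The recovery
sequence is a random sample of the curves given by the superposition principle,
and its cost is estimated by the law of large numbers and one pointwise convexity
inequality. The upper bound uses a domination condition on the running cost,
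which holds in all the examples of the original paper and replaces an estimate
that is asserted in its proof. An explicit example shows that the theorem is
false if no such condition is imposed.
\end{abstract}

\noindent{\bf Keywords}: mean-field optimal control, $\Gamma$-convergence,
law of large numbers, superposition principle

\section{Introduction}

A planner who steers a crowd, a flock or a fleet of robots faces a control
problem whose dimension grows with the number of agents. It is natural to
replace the agents by their distribution, and one must then show that this
replacement commutes with optimization. We study the question for the
deterministic system
\begin{equation}\label{eq:state}
 \dot x_i(t)=F^N(x_i(t),\mu^N_t)+u_i(t),\quad i=1,\dots,N,\qquad
 \mu^N_t=\frac1N\sum_{j=1}^N\delta_{x_j(t)},
\end{equation}
with the cost
\begin{equation}\label{eq:EN}
 \cE^N(\xx,\uu):=\frac1N\sum_{i=1}^N\int_0^T
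 \Big(L^N(x_i(t),\mu^N_t)+\psi(u_i(t))\Big)\dd\lambda(t),
\end{equation}
where $\lambda$ is the normalized Lebesgue measure on $[0,T]$. If $F^N\to F$ and
$L^N\to L$, the expected limit is the continuity equation
\begin{equation}\label{eq:vlasov}
 \partial_t\mu_t+\nabla\cdot\big(F(x,\mu_t)\mu_t+\nnu_t\big)=0
 \quad\text{in }(0,T)\times\R^d,
\end{equation}
in which a control $\nnu_t=v(t,\cdot)\mu_t$ has the cost
\begin{equation}\label{eq:E}
 \cE(\mu,\nnu):=\int_0^T\!\!\int_{\R^d}
 \Big(L(x,\mu_t)+\psi(v(t,x))\Big)\dd\mu_t(x)\dd\lambda(t).
\end{equation}

We keep the standing assumptions of Fornasier, Lisini, Orrieri and Savar\'e
\cite{FLOS}, which are recalled in Section~\ref{sec:main}. The fields are
continuous with linear growth, the running costs are continuous and
nonnegative, and both converge locally uniformly. The function $\psi$ is convex
and comparable to $\phi(|\cdot|)$ for a superlinear doubling convex function
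$\phi$. For the upper bound we also use the following \emph{domination
condition}: for every compact subset $\cK$ of the Wasserstein space
$\cP_1(\R^d)$ there is a constant $C_\cK$ such that
\begin{equation}\label{eq:D}
 L(x,\rho)\le C_\cK\big(1+\phi(|x|)+L(x,\sigma)\big)
 \quad\text{for all }x\in\R^d,\ \rho,\sigma\in\cK.\tag{D}
\end{equation}
In its simplest form the result is the following.

\begin{theorem}\label{th:intro}
Let the standing assumptions and \eqref{eq:D} hold, with controls ranging over
all of $\R^d$. Suppose that the initial positions lie in a fixed compact set and
that $\mu^N_0$ converges weakly to $\mu_0$. Then the minimum of \eqref{eq:EN}
subject to \eqref{eq:state} tends to the minimum of \eqref{eq:E} subject to
\eqref{eq:vlasov} with initial datum $\mu_0$. The state and control measures of
finite agent minimizers have accumulation points, and each of these solves the
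limit problem.
\end{theorem}

This theorem, and the $\Gamma$-convergence Theorem~\ref{th:gamma} behind it, come
from \cite{FLOS}, where \eqref{eq:D} is not among the hypotheses. (All our
references to that paper concern its arXiv version of March 2018.) Step~6 of its
proof uses instead a global bound for $L^N$ in terms of $L$, which does not follow
from locally uniform convergence. No proof can do without an additional
hypothesis: in Section~\ref{sec:examples} we give data satisfying all the
assumptions of \cite{FLOS} for which every finite agent cost is at least $25$,
while the mean-field value is at most $24$. Condition \eqref{eq:D} restricts
neither the approximations $L^N$ nor the growth of $L$ in $x$, and it holds in
every example of \cite{FLOS}. We also make a necessary correction to the
statement on minimizers for general initial data; see Theorem~\ref{th:minima}(2).
With these two corrections we prove Theorems 3.1, 3.2 and 3.3 of \cite{FLOS} in
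their original generality.

The limit was first justified by Fornasier and Solombrino \cite{FS}, for
locally Lipschitz feedback controls. That restriction was removed in
\cite{FLOS}, whose method was then adapted to other models \cite{AAMS,AMS}.
Cavagnari, Lisini, Orrieri and Savar\'e \cite{CLOS} obtain $\Gamma$-convergence
from the equivalence of several formulations of the problem, for Lipschitz
dynamics, a compact control set and costs of polynomial growth. Lacker's limit
theorems for controlled diffusions \cite{Lacker} also assume Lipschitz
coefficients and polynomial growth. Yu, You and Pei \cite{YYP} bound the gap
between the two values on compact state and control sets, when the agents
interact only through the cost. The idea of building $N$ agents from independent
copies of a relaxed solution is well known; see \cite{Lacker} and, in static
optimization, \cite{BLOPW}.

From \cite{FLOS} we take the outline of the construction. One represents $\mu$ by
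a measure $\pi$ on curves, selects $N$ of the curves, and puts the error in the
drift into the controls. The first operation is the classical superposition
principle, which is quoted there as it is here. The work lies in proving that the
costs converge, because $v$ is only a Borel field. In \cite{FLOS} this is done by
making the cost of a curve continuous on compact sets of curves. The argument
uses four auxiliary functionals and their semicontinuity, Lusin's theorem, a
double approximation of $\pi$, tightness of weighted measures, Visintin's strong
convergence theorem, and moment estimates for the continuity equation.

None of these is needed below. The law of large numbers applies to any
integrable function, so the cost of a curve need not be continuous. The effect of
the drift error is bounded pointwise by Lemma~\ref{le:convex}, so no compactness
of curves or of controls enters the upper bound. The moment bounds follow from
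Gronwall's lemma along the curves. We use no lemma of \cite{FLOS}; apart from the
superposition principle we rely only on textbook facts.

Section~\ref{sec:prelim} fixes the notation and proves two facts on convex
functions. Section~\ref{sec:main} contains the precise statements and the
examples. Section~\ref{sec:finite} gives the Gronwall estimates and the existence
of finite agent minimizers. The main theorems are proved in
Section~\ref{sec:proofs}.

\section{Notation and preliminary results}\label{sec:prelim}

We put $Q:=[0,T]\times\R^d$ and $\Gamma_T:=C([0,T];\R^d)$, with the supremum norm
$\|\cdot\|$ and the evaluation maps $e_t(\gamma):=\gamma(t)$. The closed ball of
radius $R$ about $0\in\R^d$ is $B_R$. Given a subspace $U\subset\R^d$, we write
$\cM(Q;U)$ for the finite $U$-valued Borel measures on $Q$, with the weak$^*$
topology of the dual of $C_0(Q;U)$. The letter $C$ denotes constants that may
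change from line to line and never depend on $N$.

\subsection{Probability measures and empirical measures}

For a separable Banach space $X$, let $\cP_1(X)$ be the set of Borel probability
measures with finite first moment, endowed with the Wasserstein distance $W_1$.
Convergence in $W_1$ amounts to weak convergence together with convergence of the
integrals of the norm. A subset of $\cP_1(\R^d)$ is relatively compact exactly
when $|x|$ is uniformly integrable with respect to its elements; see
\cite[Lemma 5.1.7 and Proposition 7.1.5]{AGS}. A curve
$\mu\in C([0,T];\cP_1(\R^d))$ defines the probability measure
$\tilde\mu:=\int\delta_t\otimes\mu_t\dd\lambda(t)$ on $Q$.

For $\xx\in(\R^d)^N$ we set $\mu[\xx]:=\frac1N\sum_i\delta_{x_i}$ and
$|\xx|_N:=\frac1N\sum_i|x_i|$, and we call $\cP^N$ the set of all the measures
$\mu[\xx]$. By Birkhoff's theorem, $W_1(\mu[\xx],\mu[\yy])$ is the minimum of
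$|\xx-\yy|_N$ over the orderings of the entries of $\yy$. In particular,
continuous functions on $\cP^N$ are the same as continuous symmetric functions
on $(\R^d)^N$.

\begin{definition}\label{def:conv}
Maps $G^N:\R^d\times\cP^N\to\R^k$ \emph{$\cP_1$-converge} to a continuous map
$G:\R^d\times\cP_1(\R^d)\to\R^k$ if $G^{N_j}(\cdot,\rho_j)\to G(\cdot,\rho)$
locally uniformly whenever $N_j\to\infty$, $\rho_j\in\cP^{N_j}$ and
$W_1(\rho_j,\rho)\to0$.
\end{definition}

In this case, for every $R>0$ and every compact $\cK\subset\cP_1(\R^d)$,
\begin{equation}\label{eq:unif}
 \sup\big\{|G^N(x,\rho)-G(x,\rho)|:\ x\in B_R,\ \rho\in\cK\cap\cP^N\big\}\to0,
\end{equation}
with $\sup\emptyset:=0$. Likewise, if $\mu^N_t\in\cP^N$ and $\mu^N\to\mu$ in
$C([0,T];\cP_1(\R^d))$, then
\begin{equation}\label{eq:unif2}
 G^N(x,\mu^N_t)\to G(x,\mu_t)\quad\text{uniformly on }[0,T]\times B_R.
\end{equation}
Both facts follow by contradiction from the definition and the continuity of $G$,
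on extracting a convergent sequence of measures in $\cK$, respectively of times.

\subsection{Moderated convex functions}

\begin{definition}\label{def:moderated}
A convex function $\psi:U\to[0,\infty)$ with $\psi(0)=0$ is \emph{moderated} if
\begin{equation}\label{eq:psi}
 \phi(|u|)-1\le\psi(u)\le C\big(1+\phi(|u|)\big)\quad\text{for all }u\in U,
\end{equation}
where $\phi:[0,\infty)\to[0,\infty)$ is convex, $\phi(0)=0$,
$\phi(r)/r\to\infty$ as $r\to\infty$, and $\phi(2r)\le C(1+\phi(r))$.
\end{definition}

We fix such a pair $\psi,\phi$. In \cite{FLOS} the function $\phi$ is also
strictly convex and of class $C^1$, which we do not need. Since $\phi$ is
nondecreasing and doubling, for every $c>0$ we have
\begin{equation}\label{eq:doubling}
 \phi\big(c(1+r+s)\big)\le C_c\big(1+\phi(r)+\phi(s)\big)
 \quad\text{for all }r,s\ge0.
\end{equation}

\begin{lemma}\label{le:convex}
There is a constant $C$ such that, for all $v,w\in U$,
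\[
 \psi(v+w)\le\psi(v)+C\min(|w|,1)\big(1+\psi(v)+\phi(|w|)\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:psi} and \eqref{eq:doubling}, $\psi(v+w)\le C(1+\psi(v)+\phi(|w|))$,
which settles the case $|w|\ge1$. If $0<|w|<1$, convexity and the same bound give
\[
 \psi(v+w)\le(1-|w|)\,\psi(v)+|w|\,\psi\big(v+w/|w|\big)
 \le\psi(v)+C|w|\big(1+\psi(v)\big).\qedhere
\]
\end{proof}

\subsection{Convex functionals on measures}

For a probability measure $m$ on $Q$ and $\nnu\in\cM(Q;U)$, let
$\Psi(\nnu|m):=\int\psi(v)\dd m$ if $\nnu=vm$, and $\Psi(\nnu|m):=+\infty$ if
$\nnu\not\ll m$. The conjugate $\psi^*(p):=\sup_{u\in U}(p\cdot u-\psi(u))$ is
finite on $U$ by superlinearity, hence continuous, and $\psi^*(0)=0$. We need one
half of the classical duality formula for $\Psi$.

\begin{lemma}\label{le:dual}
$\displaystyle\Psi(\nnu|m)\le\sup\Big\{\int\xi\cdot\mathrm d\nnu
-\int\psi^*(\xi)\dd m:\ \xi\in C_c(Q;U)\Big\}$.
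\end{lemma}

\begin{proof}
Suppose that the supremum $s$ is finite. A bounded Borel map $\xi:Q\to U$ is the
$(m+|\nnu|)$-a.e.\ limit of a uniformly bounded sequence in $C_c(Q;U)$, so
admitting such maps does not change $s$. The choice $\xi=p\one_Z$, with $m(Z)=0$
and $p\in U$ arbitrary, gives $\nnu(Z)=0$. Hence $\nnu=vm$. Let $(p_j)$ be dense
in $U$, with $p_1=0$. Choosing at each point the best of $p_1,\dots,p_k$, we get
$\int\max_{j\le k}(p_j\cdot v-\psi^*(p_j))\dd m\le s$. The integrands are
nonnegative and increase to $\psi^{**}(v)=\psi(v)$ as $k\to\infty$.
\end{proof}

\section{The optimal control problem and main results}\label{sec:main}

The next two paragraphs list the standing assumptions. Condition \eqref{eq:D} is
not one of them and is mentioned wherever it is used.

\paragraph{Cost functional.}
The controls take values in a subspace $U\subset\R^d$, and $\psi,\phi$ are as in
Definition~\ref{def:moderated}. The functions $L^N:\R^d\times\cP^N\to[0,\infty)$
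are continuous and $\cP_1$-converge to a continuous function
$L:\R^d\times\cP_1(\R^d)\to[0,\infty)$. For
$(\xx,\uu)\in AC([0,T];(\R^d)^N)\times L^1([0,T];U^N)$ we define
$\cE^N(\xx,\uu)$ by \eqref{eq:EN}, and we set
\[
 \mu[\xx]_t:=\mu[\xx(t)],\qquad
 \nnu[\xx,\uu]:=\frac1N\sum_{i=1}^N\int_0^Tu_i(t)\,\delta_{(t,x_i(t))}\dd\lambda(t).
\]
For $(\mu,\nnu)\in AC([0,T];\cP_1(\R^d))\times\cM(Q;U)$, the precise meaning of
\eqref{eq:E} is
\[
 \cE(\mu,\nnu):=\int_QL(x,\mu_t)\dd\tilde\mu+\Psi(\nnu|\tilde\mu).
\]

\paragraph{State equations.}
The fields $F^N:\R^d\times\cP^N\to\R^d$ are continuous and $\cP_1$-converge to a
continuous field $F:\R^d\times\cP_1(\R^d)\to\R^d$. There are $A,B\ge0$ such that,
for all values of the arguments,
\begin{gather}
 |F^N(x,\rho)|,\ |F(x,\rho)|\le A+B\Big(|x|+\int|y|\dd\rho(y)\Big),
 \label{eq:linear}\\
 F^N(x,\rho)-F(x,\sigma)\in U.\label{eq:compat}
\end{gather}
Let $\sA^N$ be the set of pairs $(\xx,\uu)$ of finite cost that solve
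\eqref{eq:state}. Let $\sA$ be the set of pairs $(\mu,\nnu)$ of finite cost that
solve \eqref{eq:vlasov}, in the sense that
\begin{equation}\label{eq:weak}
 \int_Q\big(\partial_t\zeta+F(x,\mu_t)\cdot\nabla\zeta\big)\dd\tilde\mu
 +\int_Q\nabla\zeta\cdot\mathrm d\nnu=0
 \quad\text{for all }\zeta\in C_c^\infty((0,T)\times\R^d).
\end{equation}

\paragraph{The minimum problems.}
We write $\sA^N(\xx_0)$ and $\sA(\mu_0)$ for the subsets with a prescribed
initial datum, and
\[
 E^N(\xx_0):=\inf_{\sA^N(\xx_0)}\cE^N,\qquad E(\mu_0):=\inf_{\sA(\mu_0)}\cE.
\]
The corresponding sets of minimizers are $P^N(\xx_0)$ and $P(\mu_0)$. The first
is never empty, by Proposition~\ref{pr:exist}.

\paragraph{Main results.}
We say that $(\xx^N,\uu^N)$ \emph{converges} to $(\mu,\nnu)$ if
\[
 \mu[\xx^N]\to\mu\ \text{ in }C([0,T];\cP_1(\R^d)),\qquad
 \nnu[\xx^N,\uu^N]\wstar\nnu\ \text{ in }\cM(Q;U).
\]

\begin{theorem}[Compactness]\label{th:compact}
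Let $(\xx^N,\uu^N)\in\sA^N$ have bounded costs, and let $\mu[\xx^N(0)]$ converge
in $\cP_1(\R^d)$. Then a subsequence converges to a pair
$(\mu,\nnu)\in AC([0,T];\cP_1(\R^d))\times\cM(Q;U)$ that satisfies
\eqref{eq:weak}.
\end{theorem}

\begin{theorem}[$\Gamma$-convergence]\label{th:gamma}\leavevmode
\begin{itemize}
\item \textbf{$\Gamma$-$\liminf$ inequality.}
If $(\xx^N,\uu^N)\in AC([0,T];(\R^d)^N)\times L^1([0,T];U^N)$ converges to
$(\mu,\nnu)\in AC([0,T];\cP_1(\R^d))\times\cM(Q;U)$, then
\begin{equation}\label{eq:liminf}
 \liminf_{N\to\infty}\cE^N(\xx^N,\uu^N)\ge\cE(\mu,\nnu).
\end{equation}
\item \textbf{$\Gamma$-$\limsup$ inequality.}
Let $(\mu,\nnu)\in\sA$ with $\int\phi(|x|)\dd\mu_0<\infty$. There are
$(\xx^N,\uu^N)\in\sA^N$ converging to $(\mu,\nnu)$ whose initial positions
$x^N_{0,i}$ lie in $\supp\mu_0$ and satisfy
\begin{equation}\label{eq:moment}
 \lim_{N\to\infty}\frac1N\sum_{i=1}^N\phi(|x^N_{0,i}|)=\int\phi(|x|)\dd\mu_0.
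\end{equation}
If $L$ satisfies \eqref{eq:D}, they can be chosen so that also
\begin{equation}\label{eq:limsup}
 \limsup_{N\to\infty}\cE^N(\xx^N,\uu^N)\le\cE(\mu,\nnu).
\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}[Convergence of minima]\label{th:minima}
Assume \eqref{eq:D}. Let $\mu_0\in\cP_1(\R^d)$ satisfy
$\int\phi(|x|)\dd\mu_0<\infty$ and $\sA(\mu_0)\ne\emptyset$; both conditions hold
if $\mu_0$ has compact support.
\begin{enumerate}
\item There are $\xx_0^N\in(\supp\mu_0)^N$ that satisfy \eqref{eq:moment} and
\begin{gather}
 W_1(\mu[\xx^N_0],\mu_0)\to0,\label{eq:data}\\
 E^N(\xx^N_0)\to E(\mu_0).\label{eq:values}
\end{gather}
\item Let $\xx^N_0$ be any sequence satisfying \eqref{eq:data} and
\eqref{eq:values}, and let $(\xx^N,\uu^N)\in P^N(\xx^N_0)$. Then the limit points
of $(\xx^N,\uu^N)$ form a nonempty subset of $P(\mu_0)$.
\item If $U=\R^d$, every sequence $\xx^N_0$ that satisfies \eqref{eq:data} and
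has all its entries in a fixed compact set also satisfies \eqref{eq:moment} and
\eqref{eq:values}.
\end{enumerate}
\end{theorem}

\subsection{Examples}\label{sec:examples}

\paragraph{Costs that satisfy (D).}
The condition holds if $L$ does not depend on the measure, whatever its growth.
It also holds if $L(x,\rho)\le c(\rho)(1+\phi(|x|))$ with $c$ bounded on compact
sets. The examples of \cite{FLOS} are the variances of the positions and of the
velocities. They have the form $L(x,\rho)=|\Pi(x-b_\rho)|^2$, where $\Pi$ is an
orthogonal projection and $b_\rho$ is the barycenter of $\rho$. They satisfy
\eqref{eq:D} for every $\phi$, because
$L(x,\rho)\le2L(x,\sigma)+2|b_\rho-b_\sigma|^2$.

\paragraph{Condition (D) cannot be omitted.}
Take $d=T=1$, $U=\R$, $F^N=F=0$, $\psi(u)=u^2$ and $\phi(r)=r^2$. For $n\ge0$ let
$\ell_n(x):=\mathrm e^n(x-n)_+$ and $a_n(\rho):=\int\ell_n\dd\rho$, and define
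\[
 L(x,\rho):=25\Big(|1-a_0(\rho)^2|
 +\sum_{n\ge0}\big(\ell_n(x)+\ell_{n+1}(x)\big)\,|a_n(\rho)-a_{n+1}(\rho)|\Big).
\]
Each $\ell_n$ is Lipschitz and the sum is locally finite in $x$. So $L$ is
continuous, and its restrictions $L^N$ to $\R\times\cP^N$ $\cP_1$-converge to it.
If $\rho$ has bounded support, then $a_n(\rho)=0$ for large $n$, and the triangle
inequality gives
\[
 \int L(x,\rho)\dd\rho(x)
 =25\Big(|1-a_0(\rho)^2|+\sum_{n\ge0}|a_n(\rho)^2-a_{n+1}(\rho)^2|\Big)\ge25.
\]
Thus $\cE^N\ge25$ for every $N$ and every $(\xx,\uu)$. Now let $\eta$ be the
measure $\mathrm e^{-x}\mathrm dx$ on $(0,\infty)$, and put
\[
 \mu_t:=(1-t^2)\delta_0+t^2\eta,\qquad\nnu_t:=2t\,\eta.
\]
This pair solves \eqref{eq:vlasov}, since
$\int\zeta\dd\eta-\zeta(0)=\int\zeta'\dd\eta$ for $\zeta\in C_c^1(\R)$. We have
$a_n(\mu_t)=t^2$ for every $n$, and $v(t,x)=\frac2t\one_{\{x>0\}}$. Therefore
\[
 \cE(\mu,\nnu)=\int_0^1\big(25(1-t^4)+4\big)\dd t=24.
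\]
So under the standing assumptions alone, \eqref{eq:limsup}, \eqref{eq:values} and
the conclusion of Theorem~\ref{th:intro} can all fail, even for $\mu_0=\delta_0$.

\paragraph{Convergence of the initial data does not suffice for minimizers.}
In \cite[Theorem 3.3(2)]{FLOS} only \eqref{eq:data} is required. To see that
\eqref{eq:values} cannot be dropped, take $d=1$, $U=\{0\}$, $F^N=F=2\sqrt{|x|}$,
$L^N=L=|x|$ and $x^N_{0,i}=1/N$. The only admissible trajectories are
$x_i(t)=(t+N^{-1/2})^2$. Their limit $\mu_t=\delta_{t^2}$ has positive cost,
whereas the solution $\mu_t\equiv\delta_0$ has cost zero.

\section{Trajectory estimates and the finite dimensional problem}\label{sec:finite}

\begin{lemma}\label{le:curve}
Let $\gamma\in AC([0,T];\R^d)$ and $u\in L^1([0,T];U)$ satisfy
$|\dot\gamma|\le M(1+|\gamma|)+|u|$ a.e. Then, with $C$ depending only on $M$,
$T$ and $\phi$,
\[
 \|\gamma\|\le C\Big(1+|\gamma(0)|+\int|u|\dd\lambda\Big),\qquad
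 \phi(\|\gamma\|)\le C\Big(1+\phi(|\gamma(0)|)+\int\psi(u)\dd\lambda\Big).
\]
\end{lemma}

\begin{proof}
The first bound is Gronwall's lemma. The second follows from it by
\eqref{eq:doubling}, Jensen's inequality and \eqref{eq:psi}.
\end{proof}

\begin{lemma}\label{le:system}
Let $(\xx,\uu)\in\sA^N$ satisfy
$|\xx(0)|_N+\frac1N\sum_i\int\psi(u_i)\dd\lambda\le\Lambda$. Then, for
$0\le s\le t\le T$, $y\in\R^d$, and $C$ depending only on $\Lambda,A,B,T,\phi$,
\[
 \int\phi(|\uu|_N)\dd\lambda\le C,\qquad
 |F^N(y,\mu[\xx(t)])|\le C(1+|y|),\qquad
 |\xx(t)-\xx(s)|_N\le\int_s^t\big(C+|\uu(r)|_N\big)\dd r.
\]
\end{lemma}

\begin{proof}
The first bound follows from convexity and \eqref{eq:psi}, and it implies
$\int|\uu|_N\dd\lambda\le C$. By \eqref{eq:linear},
$|\dot\xx|_N\le A+2B|\xx|_N+|\uu|_N$. Gronwall's lemma gives $|\xx(t)|_N\le C$,
and the other two bounds follow.
\end{proof}

\begin{proposition}\label{pr:exist}
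The set $P^N(\xx_0)$ is nonempty for every $N$ and every $\xx_0\in(\R^d)^N$.
\end{proposition}

\begin{proof}
We use the direct method, as in \cite{FLOS}. By Peano's theorem and
\eqref{eq:linear}, $\sA^N(\xx_0)$ contains a pair with $\uu=0$. Along a
minimizing sequence, Lemma~\ref{le:system} shows that the controls are uniformly
integrable and the trajectories are equicontinuous. For a subsequence, the
controls converge weakly in $L^1$ and the trajectories converge uniformly. The
integral form of \eqref{eq:state} and the running cost pass to the limit. The
control cost is convex and, by Fatou's lemma, lower semicontinuous on $L^1$, so it
is weakly lower semicontinuous.
\end{proof}

\section{Proof of the main theorems}\label{sec:proofs}

\subsection{Superposition and sampling}

We use Ambrosio's superposition principle in the same form as \cite{FLOS}.

\begin{theorem}[{\cite[Theorem 3.4]{AC}}]\label{th:super}
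Let $(\mu_t)_{t\in[0,T]}$ be a weakly continuous curve of probability measures on
$\R^d$ that solves $\partial_t\mu_t+\nabla\cdot(w\mu_t)=0$ in the sense of
distributions, where $w:Q\to\R^d$ is Borel and $\int|w|\dd\tilde\mu<\infty$. Then
there is a probability measure $\pi$ on $\Gamma_T$, concentrated on absolutely
continuous curves with $\dot\gamma(t)=w(t,\gamma(t))$ a.e., such that
$(e_t)_\sharp\pi=\mu_t$ for every $t$.
\end{theorem}

The next lemma is Varadarajan's argument for empirical measures \cite{Var},
followed by a truncation. The functions in it need not be continuous.

\begin{lemma}\label{le:sample}
Let $\pi$ be a probability measure concentrated on a Borel set
$S\subset\Gamma_T$, let $\sG$ be a countable family of $\pi$-integrable Borel
functions $S\to\R$, and let $R_N\to\infty$. There are curves
$\gamma^N_1,\dots,\gamma^N_N\in S$, of norm at most $R_N$ when $N$ is large, such
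that $\pi^N:=\frac1N\sum_i\delta_{\gamma^N_i}$ converges weakly to $\pi$ and
$\int h\dd\pi^N\to\int h\dd\pi$ for every $h\in\sG$.
\end{lemma}

\begin{proof}
Since $\Gamma_T$ is separable, weak convergence can be tested on countably many
bounded continuous functions \cite[Section 5.1]{AGS}. We add these and the
constant $1$ to $\sG$. Draw $\gamma_1,\gamma_2,\ldots\in S$ independently with
law $\pi$. By the strong law of large numbers, almost surely
$\frac1N\sum_{i\le N}g(\gamma_i)\to\int g\dd\pi$ for all the countably many
functions $g=h$ and $g=|h|\one_{\{\|\gamma\|>R\}}$, with $h\in\sG$ and $R\in\N$.
Fix such a sequence. Put $\gamma^N_i:=\gamma_i$ if $\|\gamma_i\|\le R_N$, and
$\gamma^N_i:=\gamma_1$ otherwise. Once $R_N\ge R$, this replacement changes the
average of $h$ by at most
\[
 \frac1N\sum_{i=1}^N\big(|h(\gamma_i)|+|h(\gamma_1)|\big)\one_{\{\|\gamma_i\|>R\}}
 \ \xrightarrow[N\to\infty]{}\
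 \int_{\{\|\gamma\|>R\}}\big(|h|+|h(\gamma_1)|\big)\dd\pi,
\]
and the last integral tends to $0$ as $R\to\infty$.
\end{proof}

\subsection{\texorpdfstring{$\Gamma$}{Gamma}-convergence}

From now on we write $\mu^N:=\mu[\xx^N]$ and $\nnu^N:=\nnu[\xx^N,\uu^N]$.

\begin{proof}[Proof of Theorem~\ref{th:gamma}]
\textbf{The $\liminf$ inequality.}
Let $\chi\in C_c(\R^d;[0,1])$ and $\xi\in C_c(Q;U)$. Since $L^N\ge0$ and
$\psi(u)\ge\xi\cdot u-\psi^*(\xi)$,
\[
 \cE^N(\xx^N,\uu^N)\ge\int\chi(x)L^N(x,\mu^N_t)\dd\tilde\mu^N
 +\int\xi\cdot\mathrm d\nnu^N-\int\psi^*(\xi)\dd\tilde\mu^N.
\]
By \eqref{eq:unif2} and the weak convergence of $\tilde\mu^N$ to $\tilde\mu$, the
right-hand side tends to the same expression with $L,\mu,\nnu$ in place of
$L^N,\mu^N,\nnu^N$. Letting $\chi\uparrow1$ and taking the supremum over $\xi$, we
obtain \eqref{eq:liminf} from Lemma~\ref{le:dual}.

\medskip
\noindent\textbf{The $\limsup$ inequality.}

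\noindent STEP 1: (\textbf{An integrable majorant.})
Since the cost is finite, $\nnu=v\tilde\mu$ for a Borel field $v:Q\to U$. By
\eqref{eq:linear} we have $|F(x,\mu_t)|\le C(1+|x|)$, so Theorem~\ref{th:super}
applies to $w(t,x):=F(x,\mu_t)+v(t,x)$ and gives a measure $\pi$. Put
$v_\gamma(t):=v(t,\gamma(t))$ and consider the Borel functions
\[
 \cL(\gamma):=\int L(\gamma(t),\mu_t)\dd\lambda,\qquad
 \cF(\gamma):=\int\psi(v_\gamma)\dd\lambda,\qquad
 \cH(\gamma):=1+\phi(\|\gamma\|)+\cL(\gamma)+\cF(\gamma).
\]
Fubini's theorem gives $\int(\cL+\cF)\dd\pi=\cE(\mu,\nnu)$. By
Lemma~\ref{le:curve}, $\phi(\|\gamma\|)\le C(1+\phi(|\gamma(0)|)+\cF(\gamma))$
for $\pi$-a.e.\ $\gamma$. As $\int\phi(|x|)\dd\mu_0<\infty$, the function $\cH$
is $\pi$-integrable. We fix a Borel set $S$ of full measure consisting of
absolutely continuous curves such that
\begin{equation}\label{eq:S}
 \dot\gamma(t)=F(\gamma(t),\mu_t)+v_\gamma(t)\ \text{ a.e.},\qquad
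 \gamma(0)\in\supp\mu_0,\qquad\cH(\gamma)<\infty.
\end{equation}
By superlinearity,
\begin{equation}\label{eq:H}
 1+\|\gamma\|+\int|v_\gamma|\dd\lambda\le C\,\cH(\gamma).
\end{equation}

\noindent STEP 2: (\textbf{Choice of the agents and of the controls.})
The set $\cK:=\{\rho:\int\phi(|x|)\dd\rho\le\int\cH\dd\pi\}$ is compact in
$\cP_1(\R^d)$ and contains every $\mu_t$. By \eqref{eq:unif}, if $R_N\to\infty$
slowly enough, then for large $N$
\begin{equation}\label{eq:RN}
 L^N\le L+1\quad\text{on }B_{R_N}\times(\cK\cap\cP^N).
\end{equation}
We apply Lemma~\ref{le:sample} with these radii to the integrable functions
\[
 \|\gamma\|,\qquad\phi(|\gamma(0)|),\qquad\cL+\cF,\qquad
 \cH\one_{\{\|\gamma\|\ge R\}},\qquad
 h_\xi(\gamma):=\int\xi(t,\gamma(t))\cdot v_\gamma(t)\dd\lambda,
\]
where $R=0,1,2,\dots$ and $\xi$ ranges over a countable dense subset of
$C_0(Q;U)$. Let $x^N_i:=\gamma^N_i$, so that $\mu^N_t=(e_t)_\sharp\pi^N$. The
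initial positions lie in $\supp\mu_0$ and satisfy \eqref{eq:moment}. Since
$\|\gamma\|$ is in the list and each $e_t$ is $1$-Lipschitz,
\[
 \sup_{t\in[0,T]}W_1(\mu^N_t,\mu_t)\le W_1(\pi^N,\pi)\to0.
\]
Moreover $\int\phi(|x|)\dd\mu^N_t\le\int\cH\dd\pi^N-1$ and
$\int\cH\dd\pi^N\to\int\cH\dd\pi$, so for large $N$ every $\mu^N_t$ belongs to
$\cK$. Following \cite{FLOS}, we define
\[
 r^N(t,x):=F(x,\mu_t)-F^N(x,\mu^N_t),\qquad
 u^N_i(t):=v(t,x^N_i(t))+r^N(t,x^N_i(t)).
\]
By \eqref{eq:compat} these take values in $U$, and by \eqref{eq:linear}
\begin{equation}\label{eq:r}
 |r^N(t,x)|\le C(1+|x|).
\end{equation}
The pair $(\xx^N,\uu^N)$ solves \eqref{eq:state} by \eqref{eq:S}, and its cost is
finite by Lemma~\ref{le:convex}. So it belongs to $\sA^N$.

\smallskip
\noindent STEP 3: (\textbf{Conclusion.})
For $R\in\N$ let
\begin{align*}
 \varepsilon_{N,R}&:=\sup_{[0,T]\times B_R}
 \Big(|r^N(t,x)|+|L^N(x,\mu^N_t)-L(x,\mu_t)|\Big),\\
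 \omega_{N,R}(\gamma)&:=\big(\varepsilon_{N,R}+\one_{\{\|\gamma\|\ge R\}}\big)\cH(\gamma).
\end{align*}
By \eqref{eq:unif2}, $\varepsilon_{N,R}\to0$ as $N\to\infty$. Hence
\begin{equation}\label{eq:omega}
 \lim_{R\to\infty}\lim_{N\to\infty}\int\omega_{N,R}\dd\pi^N
 =\lim_{R\to\infty}\int_{\{\|\gamma\|\ge R\}}\cH\dd\pi=0.
\end{equation}
We claim that, for large $N$, each sampled curve $\gamma=\gamma^N_i$ satisfies
\begin{align}
 \int|r^N(t,\gamma(t))|\dd\lambda&\le C\,\omega_{N,R}(\gamma),\label{eq:a}\\
 \int\psi\big(v_\gamma(t)+r^N(t,\gamma(t))\big)\dd\lambda
 &\le\cF(\gamma)+C\,\omega_{N,R}(\gamma),\label{eq:b}\\
 \int L^N(\gamma(t),\mu^N_t)\dd\lambda
 &\le\cL(\gamma)+C\,\omega_{N,R}(\gamma)\qquad\text{if \eqref{eq:D} holds},
 \label{eq:c}
\end{align}
with $C$ independent of $N$, $R$ and $i$. Inequality \eqref{eq:b} follows from
Lemma~\ref{le:convex}, because along $\gamma$ we have
$\min(|r^N|,1)\le\varepsilon_{N,R}+\one_{\{\|\gamma\|\ge R\}}$ and, by
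\eqref{eq:r} and \eqref{eq:doubling}, $\phi(|r^N|)\le C(1+\phi(\|\gamma\|))$.
If $\|\gamma\|<R$, then \eqref{eq:a} and \eqref{eq:c} hold by the definition of
$\varepsilon_{N,R}$, as $\cH\ge1$. If $\|\gamma\|\ge R$, then
$\omega_{N,R}(\gamma)\ge\cH(\gamma)$. In this case \eqref{eq:a} follows from
\eqref{eq:r} and \eqref{eq:H}. For \eqref{eq:c}, recall that $\|\gamma\|\le R_N$
and $\mu^N_t,\mu_t\in\cK$, so that \eqref{eq:RN} and \eqref{eq:D} give
\begin{equation}\label{eq:useD}
 L^N(\gamma(t),\mu^N_t)\le1+L(\gamma(t),\mu^N_t)
 \le C\big(1+\phi(\|\gamma\|)+L(\gamma(t),\mu_t)\big).
\end{equation}
The integral of the right-hand side is at most $C\cH(\gamma)$, and the claim is
proved.

It remains to average over $i$. By \eqref{eq:a},
\[
 \Big|\int\xi\cdot\mathrm d\nnu^N-\int h_\xi\dd\pi^N\Big|
 \le C\sup_Q|\xi|\int\omega_{N,R}\dd\pi^N.
\]
For $\xi$ in the dense set, \eqref{eq:omega} therefore gives
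$\int\xi\cdot\mathrm d\nnu^N\to\int h_\xi\dd\pi=\int\xi\cdot\mathrm d\nnu$. The
masses are bounded, since $|\nnu^N|(Q)\le C\int\cH\dd\pi^N$ by \eqref{eq:H} and
\eqref{eq:r}. Hence $\nnu^N\wstar\nnu$. Finally, under \eqref{eq:D}, inequalities
\eqref{eq:b} and \eqref{eq:c} give
\[
 \cE^N(\xx^N,\uu^N)\le\int(\cL+\cF)\dd\pi^N+C\int\omega_{N,R}\dd\pi^N.
\]
The first term tends to $\cE(\mu,\nnu)$, and \eqref{eq:limsup} follows from
\eqref{eq:omega}.
\end{proof}

\begin{remark}
Condition \eqref{eq:D} enters only in \eqref{eq:useD}, to bound the running cost
of a curve of large norm by $C\cH(\gamma)$. The estimate asserted in Step~6 of
\cite{FLOS} is the stronger bound
$\int L^N(\gamma(t),\mu^N_t)\dd\lambda\le\cL(\gamma)+C$. Whenever that bound
holds, the proof above gives \eqref{eq:limsup} without \eqref{eq:D}. The same is
true if all the $\mu_t$ are supported in one ball, since $S$ can then be taken
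bounded. The use of an integrable majorant to average functions that depend on
$N$ is a classical device, familiar from Maker's ergodic theorem \cite{Maker}.
\end{remark}

\subsection{Convergence of minima}

\begin{proof}[Proof of Theorem~\ref{th:compact}]
By Lemmas~\ref{le:system} and \ref{le:curve},
\[
 \|x^N_i\|\le C\Big(1+|x^N_i(0)|+\int|u^N_i|\dd\lambda\Big).
\]
Regard $i$ as uniformly distributed on $\{1,\dots,N\}$. The variables
$|x^N_i(0)|$ are uniformly integrable as $N$ varies, because $\mu^N_0$ converges
in $\cP_1(\R^d)$. So are the variables $\int|u^N_i|\dd\lambda$, because
$\frac1N\sum_i\phi(\int|u^N_i|\dd\lambda)\le C$ by Jensen's inequality. Hence the
$\|x^N_i\|$ are uniformly integrable, and all the measures $\mu^N_t$ lie in one
compact subset of $\cP_1(\R^d)$.

Lemma~\ref{le:system} also gives $W_1(\mu^N_s,\mu^N_t)\le\int_s^tg_N(r)\dd r$,
where the functions $g_N:=C+|\uu^N|_N$ are uniformly integrable on $[0,T]$, and
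$|\nnu^N|(Q)\le\int|\uu^N|_N\dd\lambda\le C$. By the theorems of
Ascoli--Arzel\`a, Dunford--Pettis and Banach--Alaoglu, along a subsequence
$\mu^N\to\mu$ uniformly, $g_N\rightharpoonup g$ in $L^1$ and $\nnu^N\wstar\nnu$.
Then $W_1(\mu_s,\mu_t)\le\int_s^tg(r)\dd r$, so $\mu$ is absolutely continuous.
By the chain rule, $(\mu^N,\nnu^N)$ satisfies \eqref{eq:weak} with $F^N$ in place
of $F$, and \eqref{eq:unif2} allows us to pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minima}]
Theorem~\ref{th:compact} and \eqref{eq:liminf} also hold along subsequences of
the integers, with the same proofs. Together they give the following statement.
\begin{itemize}
\item[$(*)$] If \eqref{eq:data} holds, $(\xx^N,\uu^N)\in\sA^N(\xx^N_0)$ and the
costs tend to $c<\infty$ along a subsequence, then a further subsequence converges
to an element of $\sA(\mu_0)$ of cost at most $c$.
\end{itemize}
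Applied to minimizers, it shows that \eqref{eq:data} implies
\begin{equation}\label{eq:lower}
 \liminf_{N\to\infty}E^N(\xx^N_0)\ge E(\mu_0).
\end{equation}
We also note that, by \eqref{eq:unif} and continuity,
\begin{equation}\label{eq:ball}
 L^N(x,\rho)+|F^N(x,\rho)|\le C_R
 \quad\text{if }x\in B_R,\ \rho\in\cP^N,\ \supp\rho\subset B_R.
\end{equation}
If $\mu_0$ has compact support, choose initial data in $\supp\mu_0$ that satisfy
\eqref{eq:data}, and take $\uu^N=0$. The trajectories stay in a fixed ball by
Lemmas~\ref{le:system} and \ref{le:curve}. Their costs are bounded by
\eqref{eq:ball}, and $(*)$ gives $\sA(\mu_0)\ne\emptyset$.

\smallskip
\textbf{Claim 1.}
For each $k\ge1$ apply Theorem~\ref{th:gamma} to an element of $\sA(\mu_0)$ of
cost less than $E(\mu_0)+1/k$, and let $\xx_0^{k,N}$ be the initial data of the
recovery sequence. Choose $N_1<N_2<\cdots$ so that, for $N\ge N_k$, these data
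satisfy \eqref{eq:moment} and \eqref{eq:data} up to an error $1/k$, and
$E^N(\xx_0^{k,N})\le E(\mu_0)+1/k$. Set $\xx^N_0:=\xx_0^{k,N}$ for
$N_k\le N<N_{k+1}$. Then \eqref{eq:moment} and \eqref{eq:data} hold, and
\eqref{eq:values} follows with the help of \eqref{eq:lower}.

\smallskip
\textbf{Claim 2.}
This is $(*)$ with $c=E(\mu_0)$, applied to an arbitrary subsequence.

\smallskip
\textbf{Claim 3.}
We use the initial layer introduced in \cite{FLOS}. Let $\hat\xx^N_0$ be the data
of Claim~1, and let $B_R$, with $R\ge1$, contain the entries of all the $\xx^N_0$.
Then $B_R$ also contains $\supp\mu_0$ and the entries of $\hat\xx^N_0$, and
\eqref{eq:moment} follows from weak convergence. After reordering the entries of
$\hat\xx^N_0$, the vector $\zz^N:=\hat\xx^N_0-\xx^N_0$ satisfies
$|\zz^N|_N=W_1(\mu[\hat\xx^N_0],\mu[\xx^N_0])\to0$. Take
$(\hat\xx^N,\hat\uu^N)\in P^N(\hat\xx^N_0)$, fix $\delta\in(0,T)$, and put
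\[
 \xx(t):=\begin{cases}
 \xx^N_0+t\zz^N/\delta&\text{if }0\le t\le\delta,\\
 \hat\xx^N(t-\delta)&\text{if }\delta\le t\le T.
 \end{cases}
\]
As $U=\R^d$, equation \eqref{eq:state} defines an admissible control $\uu$, equal
to $\hat\uu^N(\cdot-\delta)$ on $[\delta,T]$. On $[0,\delta]$ all the agents are
in $B_R$. There \eqref{eq:ball}, \eqref{eq:psi}, \eqref{eq:doubling} and the
convexity of $\phi$ give
\[
 L^N(x_i,\mu[\xx])+\psi(u_i)\le C\big(1+\phi(|z^N_i|/\delta)\big)
 \le C\big(1+|z^N_i|\,\phi(2R/\delta)\big),
\]
with $C$ independent of $\delta$. Since the costs are nonnegative,
\[
 E^N(\xx^N_0)\le E^N(\hat\xx^N_0)+C\delta\big(1+|\zz^N|_N\,\phi(2R/\delta)\big).
\]
Letting $N\to\infty$ and then $\delta\to0$, we get
$\limsup_NE^N(\xx^N_0)\le E(\mu_0)$. With \eqref{eq:lower} this proves
\eqref{eq:values}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:intro}]
On a compact set, weak convergence implies \eqref{eq:data}, so Claims 3 and 2 of
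Theorem~\ref{th:minima} apply. By $(*)$, every subsequence of minimizers has a
further subsequence that converges to an element of $P(\mu_0)$. Hence every
accumulation point for the weak convergence of measures also lies in $P(\mu_0)$.
\end{proof}

\end{document}
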